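# Optimal Layout of Transshipment Facilities with Inventory Cost on a Euclidean Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the layout of transshipment facilities that minimizes the sum of set-up, outbound delivery, inbound tour and economic-order-quantity inventory costs on a homogeneous Euclidean plane. Without inventory, Xie and Ouyang showed that elongated cyclic hexagons are within 0.3% of optimal, and Chen and Xie recently proved them asymptotically optimal. Inventory cost is concave in the size of a service region and so rewards unequal regions. We prove that cyclic hexagons are still exactly optimal per unit area, at every level of inventory cost, whenever the relative inbound cost $r$ is at most 2. For larger $r$ there is a transition. With $\theta\in[0,1]$ measuring the weight of inventory against set-up cost, hexagons are optimal if $\theta\log(12r)\le1.4$ and are not optimal if $\theta\log(12r)\ge13$. When set-up cost vanishes and inbound cost dominates, a hierarchy of unequal facilities attains the optimal order of the second term of the cost, which hexagons miss by an unbounded factor.

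## 1 Introduction

A transshipment system balances the distance from customers to facilities against the length of the tour that replenishes those facilities. The facilities also hold stock. Under the economic order quantity (EOQ) policy, the cost of stock grows as the square root of the demand served (see, e.g., Daskin et al., 2002). A planner can then save money by enlarging some service regions at the expense of others, so it is not clear that a regular tessellation remains best.

The model is as follows. Demand has unit density on a square $\Omega$, and outbound delivery costs one unit per distance. A *layout* consists of facilities $x_1,\dots,x_N\in\mathbb R^2$, indexed along a closed tour of length $L$, and a measurable partition of $\Omega$ into service regions $\mathcal A_i$ of areas $A_i$. Customers need not use the nearest facility. The cost is

$$Z=fN+h\sum_{i=1}^N\sqrt{A_i}+W+CL,\qquad W=\sum_{i=1}^N\int_{\mathcal A_i}\|x-x_i\|\,dx, \tag{1}$$

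where $f,h,C\ge0$ and $f+h>0$. The optimal cost per unit area of the plane is
$$z^*=\liminf_{|\Omega|\to\infty}\ \inf Z/|\Omega|.$$

When $h=C=0$, regular hexagons are optimal (Fejes Tóth, 1953; Haimovich and Magnanti, 1988). Cachon (2014) and Carlsson and Jia (2015) added the inbound tour. Xie and Ouyang (2015) proposed rows of elongated cyclic hexagons and bounded their optimality gap by 0.3%. Chen and Xie (2026) closed that gap for $h=0$.

Xie and Ouyang also introduced the EOQ term. They argued that their tessellation persists while the objective is convex in the areas, cautioned that it may fail when inventory cost is large, and left that case open. Concave size costs without a tour were treated by Bourne et al. (2014) and Bourne and Cristoferi (2021). Those proofs use squared distance, for which optimal service regions are convex polygons. Under (1) they need not be.

This paper treats the tour and the concave cost together. Let the best cyclic hexagon have area $A$ and cost $z_H$ per unit area, and put

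$$r=\frac CA,\qquad \theta=\frac{h\sqrt A}{2f+h\sqrt A}. \tag{2}$$

Here $r$ is the parameter that fixes the shape of the hexagon in Xie and Ouyang (2015). Their numerical example has $r\approx0.16$, and at $r=2$ the hexagon is about eight times as long as it is wide. We prove the following.

- If $r\le2$, or if $C\le45h$, then $z^*=z_H$. In particular, large inventory cost never destroys the hexagonal pattern when $C$ is fixed.
- If $r>2$ and $\theta\log(12r)\le1.4$, then $z^*=z_H$. The case $\theta=0$, together with the first statement, is the theorem of Chen and Xie.
- If $\theta\log(12r)\ge13$, then $z^*<z_H$, and no layout with regions of equal area is optimal.

Two ideas in the proof come from earlier work. The count of polygon sides goes back to Fejes Tóth. Chen and Xie used Abel integral equations to obtain a bound that is tight on all six sides of the hexagon, and our Lemma 3 is a device of the same kind. Their argument uses equal discs and Voronoi cells. Ours needs discs of unequal radii. We handle these with the Kneser–Poulsen theorem, with a separate power diagram at each cost level, and with an inequality for polygons that need not contain their facility.

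Section 2 gives the covering inequalities. Section 3 derives matching upper and lower bounds. Section 4 shows when hexagons fail. Section 5 discusses other formulations, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Covering by Unequal Discs: Two Building Blocks

Write $(y_1,y_2)$ for coordinates. Let $D(x,q)$ be the disc with centre $x$ and *squared* radius $q$, taken to be empty if $q\le0$, and let $D(q)=D(0,q)$. For $\eta\ge0$ put
$$S(q,\eta)=\big|D(q)\cap\{|y_2|\ge\eta\}\big|.$$
Then $\partial_qS=2\arccos(\eta/\sqrt q)$ for $q>\eta^2$, and $S=0$ otherwise. In particular $S$ is convex in $q$.

The first building block accounts for the tour. It uses the planar Kneser–Poulsen theorem of Bezdek and Connelly (2002): if the centres of finitely many discs of arbitrary radii are repositioned so that no distance between centres decreases, then the area of their union does not decrease.

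**Lemma 1.** *If $x_1,\dots,x_N$ lie on a tour of length $L$ and every disc has radius at most $\bar\rho$, then for all $\eta\ge0$,*
$$\Big|\bigcup_iD(x_i,q_i)\Big|\le2\eta(L+2\bar\rho)+\sum_iS(q_i,\eta).$$

The second building block accounts for the number of sides of a region.

**Lemma 2.** *Let $e$ be a bounded, measurable, compactly supported radial function whose integral along every line is nonpositive. Put $\mu=-\frac12\int e$. Then $\int_Te\le\mu$ for every triangle $T$.*

For $0<\lambda<1$ and $0<k<q$, define a measure on $\zeta>0$, of total mass $1-\lambda$, and a number $\mu(q,k)$ by

$$d\omega=\frac2\pi\,\frac{(1-\lambda^2)\,d\zeta}{(1+\zeta^2)(1+\lambda^2\zeta^2)},\qquad
\mu(q,k)=\int_0^\infty\frac{\sqrt{(k-\lambda^2v)_+}-\sqrt{(k-v)_+}}{\sqrt{q-k+v}}\,dv. \tag{3}$$

The function $\mu$ is positive, decreasing in $q$, and homogeneous of degree one in $(q,k)$.

**Lemma 3.** *Every convex $n$-gon $V$ satisfies*
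$$|V\cap D(q)|\le\lambda|V|+\int\big|V\cap D\big(q-k(1+\zeta^2)\big)\big|\,d\omega+(n-2)\mu(q,k).$$
*Equality holds if $V$ contains the origin, is inscribed in $D(q-k+k/\lambda^2)$, and has all its sides within distance $\sqrt{q-k}$ of the origin.*

## 3 Spatial Configuration under Non-Negligible Inventory Cost

### 3.1 Upper Bound

For $\rho>0$ and $0<\gamma\le\pi/6$, let $H$ be the cyclic hexagon with vertices $(0,\pm\rho)$ and $(\pm\rho\sin2\gamma,\pm\rho\cos2\gamma)$. Its two long sides are at distance $d=\rho\sin2\gamma$ from the centre. Its four short sides are at distance $b=\rho\cos\gamma\ge d$.

Let $A=|H|$, $M=\int_H\|x\|\,dx$ and $\tau=\tan\gamma$. Let $R$ be the average of $\|x\|$ over a short side. Define

$$C_H=\int_{\text{one long side}}(R-\|x\|),\qquad f_H=RA-M-2dC_H,\qquad \sigma_H=f_H/A.$$

Translates of $H$ tile the plane in rows, with centres $2d$ apart in each row. Keep the tiles that meet $\Omega$ and visit their centres row by row. This layout costs at most $z(H)|\Omega|+O(|\Omega|^{1/2})$, where

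$$z(H)=\frac{f+h\sqrt A+M+2dC}{A}.$$

Hence $z^*\le z_H:=\min_Hz(H)$.

**Lemma 4.** *The minimum is attained. With $\sigma=h/(2\sqrt A)$, every minimizer satisfies*
$$C_H=C,\qquad f_H=f+\sigma A,\qquad z_H=R+\sigma.$$

We define $r$ and $\theta$ in (2) from any one minimizer, so that $\theta=\sigma/\sigma_H$. The quantities $r$, $\theta$ and $C/h$ do not depend on the unit of length. We may therefore take $\rho=1$, in which case
$$d=2\tau b^2,\qquad b^{-2}=1+\tau^2,\qquad A=4db^2.$$

**Lemma 5.** *Let $\rho=1$ and $\Lambda=\log(1/\tau)$. Then $0\le C_H\le1$, $R-b\le d^2/(24b^3)$, and*
$$\sigma_H=\frac{d^2(\Lambda+\xi)}{3b^2}\le\min\{\tfrac13,d\}\qquad\text{for some }\xi\in[\tfrac13,0.37].$$
*If $\tau<1/17$, then $r_H:=C_H/A>2$, $\ C_H>90\,\sigma_H\sqrt A$, and*
$$\log(11r_H)\le\Lambda+\xi\le\log(12.2\,r_H).$$

### 3.2 Lower Bound

We charge facility $i$ a price $w_i$ per unit of area served, and bound the cost of a layout by a sum over facilities. For $\rho=1$ put

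$$K=\frac1\tau+E,\qquad E=(\pi-2)d+\frac{\pi(2+d^2)}{24b^3}+\frac{32\tau^5}{15b}.$$

Also put
$$\psi(v)=\frac\pi2\Big(-\log v-\frac76+v+\frac{v^2}2-\frac{v^3}3\Big)\quad\text{for }0<v\le1,$$
and $\psi(v)=0$ for $v>1$.

**Lemma 6.** *Let $\rho=1$. There is a function $\Phi$, depending only on $H$, such that for every layout and all $w_i\ge-\sigma_H$,*
$$W+C_H(L+3)\ge R|\Omega|-\sum_i\big(\Phi(w_i)+w_iA_i\big). \tag{4}$$
*It satisfies:*

1. *$\Phi(w)\le f_H-Aw+Kw^2$ for $w\ge0$, and $\Phi(w)\le f_H-Aw+\frac32Kw^2$ for $w<0$.*
2. *$\Phi(w)\le d^3\psi(w/d)+\dfrac{\pi d^4}{24b^3}(1-w)^2+\dfrac{\tau d^4}{45b^5}$ for $0<w<1$.*
3. *$\Phi(w)=0$ for $w\ge1$.*

**Lemma 7.** *If $\tau\ge1/17$, then $\Phi(w)\le A\sigma_H^2/(\sigma_H+w)$ for all $w>-\sigma_H$.*

A suitable choice of prices now shows that unequal areas carry a definite transportation penalty.

**Proposition 1.** *Let $H$ be any of the hexagons above and let $0\le\sigma\le\sigma_H$. Suppose that $\tau\ge1/17$ or $\sigma\le0.48\,d^2/\rho$. Then every layout satisfies*
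$$W+C_H(L+3\rho)+f_HN\ \ge\ R|\Omega|+\sigma\sum_i\big(\sqrt{A_i}-\sqrt A\big)^2. \tag{5}$$

Apply this to the minimizer of Lemma 4, with $\sigma=h/(2\sqrt A)$. The last term of (5) equals $\sigma|\Omega|-h\sum_i\sqrt{A_i}+\sigma AN$. Thus (5) becomes

$$Z\ge z_H|\Omega|-3\rho C. \tag{6}$$

It remains to check the hypothesis of Proposition 1. Take $\rho=1$. Since $h\le2\sigma_H\sqrt A$, Lemma 5 shows that each of the conditions $r\le2$ and $C\le45h$ forces $\tau\ge1/17$. If instead $\tau<1/17$ and $\theta\log(12r)\le1.4$, then $r>2$ and Lemma 5 gives $\theta(\Lambda+\xi)\le1.41$. Hence $\sigma=\theta\sigma_H\le0.48d^2$. This proves our main result.

**Proposition 2.** *Suppose that $r\le2$, or $C\le45h$, or $r>2$ and $\theta\log(12r)\le1.4$. Then (6) holds for every layout of every square, and $z^*=z_H$.*

The hexagons are the Voronoi cells of their centres. So the conclusion also holds if customers must use the nearest facility.

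## 4 Spatial Configuration under Dominating Inbound Cost

When $r$ is large the hexagons are thin. A customer far from the row is then almost equally close to several facilities, and can be reassigned cheaply. This shows that the condition on $\theta\log(12r)$ in Proposition 2 is sharp up to a factor smaller than ten.

**Proposition 3.** *If $\theta\log(12r)\ge13$, then $z^*<z_H$. With a larger absolute constant in place of 13, hexagons are beaten even if customers must use the nearest facility.*

The same effect can be used at every distance from the row. This leads to facilities of many sizes on one route.

**Proposition 4.** *Let $f=0$ and $C=1$. As $h\to0$,*
$$z^*-1\asymp h^{4/5},\qquad z_H-1\asymp h^{4/5}\big(\log(1/h)\big)^{1/5},$$
*where $\asymp$ means equality up to absolute constant factors.*

In the layout that attains this order, large sparse facilities serve distant customers and small dense ones serve customers near the route. It resembles the central place hierarchy of Christaller (1933) and the branching constructions of Kohn and Müller (1994).

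## 5 Discussion

### 5.1 Fixed Facility Density

Fix $A=|\Omega|/N$, and let $H$ minimize $M+2dC$ among cyclic hexagons of that area. The proof of Lemma 4 gives $C_H=C$. Then (5) with $\sigma=0$ reads
$$W+CL\ge N(M+2dC)-3\rho C.$$
This is the lower bound of Chen and Xie (2026, Theorem 2), with a different additive constant. It also shows that layouts with equal areas cannot asymptotically beat $z_H$. Under the hypothesis of Proposition 3, therefore, no such layout is optimal.

### 5.2 Inbound Cost Averaged over Facilities

In (1) the tour is paid for by length. The objective displayed by Xie and Ouyang instead charges a multiple of $L/N$ per unit area. This amounts to replacing $C$ in (1) by $r|\Omega|/N$, with $r$ now a given parameter. A facility that serves nobody can then lower the inbound charge. Allowing for this, the optimal tessellation is unchanged in kind.

**Corollary 1.** *For this objective, with $f>0$, $0\le r\le2$ and any $h\ge0$, the optimal cost per unit area is*
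$$\inf_{H,\ 0<\bar a\le A}\Big\{\frac f{\bar a}+\frac{h\sqrt A+M+2r\bar a\,d}{A}\Big\}.$$
*It is achieved by congruent cyclic hexagons, with idle facilities added on the tour if $\bar a<A$.*

## 6 Conclusion

Elongated cyclic hexagons remain exactly optimal under EOQ inventory cost of any size when $r\le2$. For larger $r$ they remain optimal until $\theta$ reaches order $1/\log r$, and beyond that order unequal regions do better.

Two questions remain. We have not determined what happens for $1.4<\theta\log(12r)<13$ outside the cases of Proposition 2. We have also not identified the exact optimal layout past the transition; Proposition 4 gives only the order of its second cost term, in one limiting regime.

## Appendix A Proofs of the Lemmas and Propositions

### A.1 Proof of Lemma 1

Move $x_i$ to the point $\big(\sum_{j<i}\|x_{j+1}-x_j\|,\,0\big)$. By the triangle inequality no distance decreases, so the area of the union does not decrease. The part of the new union in $|y_2|<\eta$ lies in a rectangle of area $2\eta(L+2\bar\rho)$. The rest has area at most $\sum_iS(q_i,\eta)$. ∎

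### A.2 Proof of Lemma 2

Let $\hat e(p)\le0$ be the integral of $e$ along a line at distance $p$ from the origin. The function $J(p)=-\int_{y_1>p}e$ is nonincreasing, and $J(0)=\mu$.

Put $G(v)=-\int_v^\infty e(t)\,t\,dt$, so that $G(0)=\mu/\pi$. We have $\hat e(p)=2\int_p^\infty e(t)\,t\,(t^2-p^2)^{-1/2}dt$. Fubini's theorem gives Abel's formula
$$G(v)=-\frac1\pi\int_v^\infty\frac{\hat e(p)\,p\,dp}{\sqrt{p^2-v^2}}\ge0.$$

For a subset $\Gamma$ of a line that misses the origin, put $I(\Gamma)=\int_\Gamma G(\|x\|)\,|d\varphi|$, where $\varphi$ is the polar angle. A whole line at distance $p$ has $I=J(p)\le\mu$.

Consider the ray from a fixed point $P\neq0$ that makes an angle $\beta$ with the outward radial direction. Put $p=\|P\|\sin\beta$. For $\beta\le\pi/2$ its $I$-value is
$$I_\beta=\int_{\|P\|}^\infty\frac{G(v)\,p\,dv}{v\sqrt{v^2-p^2}},$$
and for $\beta\ge\pi/2$ it is $I_\beta=J(p)-I_{\pi-\beta}$. Hence $I_\beta$ is nondecreasing on $(0,\pi)$.

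By continuity we may assume that no line through a side of $T$ contains the origin. If $0\in T$, polar integration gives $\int_Te=I(\partial T)-2\pi G(0)\le3\mu-2\mu$.

If $0\notin T$, then $\int_Te$ is the sum of $I$ over the sides facing away from the origin, minus the sum over the sides facing it. With only one far side we are done. Otherwise let $PQ$ be the near side and $O'$ the third vertex. Let $\Gamma_1$ and $\Gamma_2$ be the rays that prolong $PQ$ and $O'Q$ beyond $Q$.

At $P$, the direction towards $O'$ is closer to the outward direction than the direction towards $Q$ is. Hence $I(PO')\le I(PQ)+I(\Gamma_1)$. The same comparison at $Q$, with both directions reversed, gives $I(\Gamma_1)\le I(\Gamma_2)$. Therefore
$$\int_Te=I(PO')+I(O'Q)-I(PQ)\le I(O'Q)+I(\Gamma_2)\le\mu.\qquad∎$$

### A.3 Proof of Lemma 3

Put $q_+=q-k+k/\lambda^2$ and
$$g=\int\mathbf 1_{D(q-k(1+\zeta^2))}\,d\omega,\qquad e=\mathbf 1_{D(q)}-\lambda\mathbf 1_{D(q_+)}-g.$$
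Explicitly, $g(x)=\frac2\pi(\arctan\zeta_x-\lambda\arctan\lambda\zeta_x)$ with $\zeta_x^2=(q-k-\|x\|^2)_+/k$.

Differentiation in $v$ verifies the identity
$$\int_{-\sqrt v}^{\sqrt v}\frac2\pi\arctan\frac{\sqrt{v-y^2}}c\,dy=2\sqrt{c^2+v}-2c .$$
Apply it with $c=\sqrt k$ and with $c=\sqrt k/\lambda$. For $p^2\le q-k$, the integral of $g$ along a line at distance $p$ is then

$$\int2\sqrt{\big(q-k(1+\zeta^2)-p^2\big)_+}\,d\omega=2\sqrt{q-p^2}-2\lambda\sqrt{q_+-p^2}. \tag{7}$$

So $\hat e(p)=0$ for these $p$. For $p^2=q-k+v$ with $v>0$, we have $\hat e(p)=2\sqrt{(k-v)_+}-2\sqrt{(k-\lambda^2v)_+}\le0$.

Thus Lemma 2 applies with $\mu=\mu(q,k)$. Cutting $V$ into $n-2$ triangles gives $\int_Ve\le(n-2)\mu$. The inequality follows because $|V\cap D(q_+)|\le|V|$.

In the stated equality case, $V$ is $D(q_+)$ with $n$ disjoint caps removed. The integral of $e$ over each cap is $-\mu$, so $\int_Ve=-2\mu+n\mu$. ∎

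### A.4 Proof of Lemma 4

The width of $H$ is an even concave function of $y_2$, so $M/A\ge\rho/3$. Hence $z(H)\to\infty$ as $\rho\to\infty$ or $A\to0$, and a minimizer exists.

Since $A=2d^2/\tau$, we may use $(A,d)$ as coordinates on the region $A\ge2\sqrt3\,d^2$. Under a variation, the normal velocity of each side is affine along that side, while $R-\|x\|$ is even about its midpoint. The integral of $R-\|x\|$ is $0$ on a short side and $C_H$ on a long side. It follows that
$$\partial_AM=R,\qquad\partial_dM=-2C_H. \tag{8}$$
Consequently
$$A\,\partial_dz=2(C-C_H),\qquad A\,\partial_Az=R+\sigma-z.$$

At an interior minimizer, $C_H=C$. On the boundary $H$ is regular and $C_H=0$. There minimality requires $\partial_dz\le0$, so $C=0=C_H$. Dilating $H$ is always allowed, and now gives $\partial_Az=0$. This says $z=R+\sigma$, which is equivalent to $f_H=f+\sigma A$. ∎

### A.5 Proof of Lemma 5

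The average of $\|x\|$ on a chord of the unit circle increases with the distance of the chord from the centre. Hence $C_H\ge0$. With $s=\cos2\gamma$, direct integration gives
$$C_H=(2R-1)s-d^2\Lambda\le1.$$

We have $R=\int_0^1\sqrt{b^2+y^2\sin^2\gamma}\,dy$, and the integrand is concave in $y^2$. Comparing it with its two end tangents and its chord yields
$$R-b\le\frac{\sin^2\gamma}{6b}=\frac{d^2}{24b^3},\qquad 1-R=\chi\sin^2\gamma,\qquad\frac13\le\chi\le\frac2{3(1+b)}\le0.36 .$$

By (8) and homogeneity, $3M=2RA-2dC_H$. So $3f_H=RA-4dC_H$, and $\sigma_H\le1/3$. Substituting $A=2d(1+s)$ gives
$$f_H=\tfrac43d^3(\Lambda+\xi),\qquad \xi=\frac{2+\chi(3s-1)}{4(1+s)}.$$
As $\frac12\le s\le1$, we get $\xi\in[\frac13,0.37]$. Also $\sigma_H/d=\frac23\tau(\Lambda+\xi)<1$.

Now let $\tau<1/17$. Then $\sin^2\gamma<1/290$, $s>288/290$ and $d^2\Lambda\le4\tau^2\Lambda<0.0393$. Hence $C_H>0.95$. Since $A=8\tau/(1+\tau^2)^2$, we obtain $r_H>2$ and $7.94\,r_H\le1/\tau\le8.422\,r_H$. These give the bounds on $\Lambda+\xi$. Finally,
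$$2\sigma_H\sqrt A\le8\tau^2\sqrt{8\tau/9}\,(\Lambda+0.37)<0.0203<C_H/45.\qquad∎$$

### A.6 Proof of Lemma 6

Put $u(x)=\min_i(w_i+\|x-x_i\|)$ and $\mathcal E_t=\{x\in\Omega:u(x)\le t\}$. For $t<1$, the set $\mathcal E_t$ is the part of $\Omega$ covered by discs of radii $(t-w_i)_+\le4/3$.

Let $a(t)=|H\cap\{\|x\|\le t\}|$. Let $\lambda_t$ be the fraction of a short side that lies within distance $t$ of the origin. Put $\eta_t=\sqrt{t^2-d^2}$ for $t>d$ and $\eta_t=0$ otherwise, and let
$$c_t=2\eta_t-2\lambda_t\sqrt{1-d^2},\qquad \phi_t^0=a(t)-\lambda_tA-2dc_t.$$
The definitions of $R$, $C_H$ and $f_H$ give

$$\int_0^1\lambda_t\,dt=1-R,\qquad\int_0^1c_t\,dt=C_H,\qquad\int_0^1\phi^0_t\,dt=f_H. \tag{9}$$

For each $t<1$ we shall construct $\phi_t\ge0$, vanishing for $w\ge t$, such that

$$|\mathcal E_t|\le\lambda_t|\Omega|+c_t(L+3)+\sum_i\phi_t(w_i). \tag{10}$$

Set $\Phi=\int_{-\infty}^1\phi_t\,dt$. Item 3 is then immediate. Inequality (4) follows from (9), (10) and
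$$W+\sum_iw_iA_i\ge\int_\Omega u\ge|\Omega|-\int_{-\infty}^1|\mathcal E_t|\,dt.$$

We use the following fact several times.

> (∗) Suppose $P$ vanishes on $(-\infty,v_0-m]$ and is concave and nondecreasing on $[v_0-m,\infty)$, where $m>0$. Then $|P(v_0+v)-P(v_0)|\le P(v_0)|v|/m$. Hence an antiderivative of $P$ exceeds its tangent at $v_0$ by at most $P(v_0)v^2/(2m)$.

**Step 1: levels $t\le b$.** Here $\lambda_t=0$, and Lemma 1 gives (10) with $\phi_t(w)=S\big((t-w)_+^2,\eta_t\big)$. For $0<t\le b$, the set $H\cap D(t^2)$ is the disc cut by the strip $|y_1|\le d$. So $\phi_t(0)=\phi_t^0$.

For $0<t\le d$ we have $\phi_t(w)\le\phi_t^0-a'(t)w+\pi w^2$.

For $d<t\le b$, apply (∗) to the derivative $4v\arccos(\eta_t/v)$ of $S(v^2,\eta_t)$, which is concave for $v\ge\eta_t$. With $\sin\beta=d/t$, its value at $v=t$ is $4t\beta=a'(t)$, and $m=t(1-\cos\beta)$. Since $\beta\le2\tan(\beta/2)$,
$$\phi_t(w)-\phi_t^0+a'(t)w\le\frac{2\beta}{1-\cos\beta}\,w^2\le\frac{4t}d\,w^2 .$$

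Levels $t\le0$ contribute $\pi(-w)_+^3/3$ to $\Phi$.

**Step 2: construction for $b<t<1$.** Put $k=t^2-b^2$ and $\lambda=\lambda_t=\sqrt k/\sin\gamma$. Use this $\lambda$ in (3), and let
$$\mu_t=\mu(t^2,k),\qquad q_\zeta=b^2-k\zeta^2,\qquad\eta(\zeta)=\sqrt{(q_\zeta-d^2)_+}.$$
By (7), $\int2\eta(\zeta)\,d\omega=c_t$.

For $w<t$ write $q=(t-w)^2=t^2+\delta$. We allow two choices of the parameter $k'$ in Lemma 3:

- the *scaled* choice $k'=kq/t^2$;
- the *fixed* choice $k'=k$, allowed only when $\delta\ge-b^2/2$.

For either choice put
$$F(\delta)=\int S\big(q-k'(1+\zeta^2),\eta(\zeta)\big)\,d\omega+4\mu(q,k').$$
Define
$$\phi_t(w)=\sup_{n\ge3}\ \min_{k'}\Big[F(\delta)+(n-6)\big(\mu(q,k')-\mu_t\big)\Big]. \tag{11}$$
Taking $n=3$ shows that $\phi_t\ge0$.

To prove (10), consider the facilities with $w_i<t$, and keep one copy of any repeated disc. If there are none, there is nothing to prove. Otherwise partition $\Omega$ into the power cells $V_i$, on which $\|x-x_i\|^2-(t-w_i)^2$ is smallest. Discard the cells of zero area. Each remaining $V_i$ is a convex $n_i$-gon, and
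$$|\mathcal E_t|=\sum_i\big|V_i\cap D\big(x_i,(t-w_i)^2\big)\big|.$$

The cell corners that meet at any one point have average angle at most $2\pi/3$. Hence $\sum(n_i-2)\pi\le\frac{2\pi}3\sum n_i$, that is, $\sum(n_i-6)\le0$.

Apply Lemma 3 to each $V_i$, with the origin at $x_i$ and with the $k'$ that is best in (11) for $n=n_i$. For each $\zeta$, the pieces of the smaller discs lie in disjoint cells. Their total area is therefore at most the area of the union of those discs, which we bound by Lemma 1 with $\eta=\eta(\zeta)$. Integrating in $\zeta$ and adding $-\mu_t\sum(n_i-6)\ge0$ gives (10).

**Step 3: a quadratic bound for $b<t<1$.** We first find the tangent of $F$. Apply Lemma 3 to $V=H$. Since $H$ lies in the strip $|y_1|\le d$, we have $|H\cap D(q')|\le4d\eta+S(q',\eta)$ for all $q'$ and $\eta$. Thus, for both choices,
$$a\big(\sqrt{t^2+\delta}\big)-\lambda A-2dc_t\le F(\delta).$$
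At $\delta=0$ we have $q_+=1$ and $q_\zeta\le b^2$, so every step is an equality. Hence both choices satisfy
$$F(0)=\phi_t^0,\qquad F'(0)=\frac{a'(t)}{2t}.$$
The fixed choice shows that $F'(0)\le\pi(1-\lambda)$.

Next we bound the excess of $F$ over this tangent. The first argument of $S$ is $q_\zeta+\delta q_\zeta/t^2$ for the scaled choice and $q_\zeta+\delta$ for the fixed choice.

- If $q_\zeta>d^2$, that argument moves by at most $|\delta|$. Applying (∗) to $\partial_qS\le\pi$ with $m=d^2$ bounds the excess by $\pi\delta^2/(2d^2)$.
- If $q_\zeta\le d^2$, then $S$ is $\pi$ times the positive part of its argument. This is linear in $\delta$ for the scaled choice. For the fixed choice, the integral over these $\zeta$ has derivative $\pi\,\omega\{-\delta<q_\zeta\le d^2\}$. This derivative vanishes for $\delta\le-d^2$. It is concave afterwards, because $\omega$ has a decreasing density and $\sqrt{(b^2+\delta)/k}$ is concave. By (∗) the excess is at most $\pi\,\omega\{q_\zeta\le d^2\}\,\delta^2/(2d^2)$.
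- The term $4\mu(q,k')$ is linear in $\delta$ for the scaled choice. For the fixed choice its excess is at most $4\mu_t\delta^2/b^4$. This follows from (3) and the inequality $(1+v)^{-1/2}\le1-v/2+v^2$ for $v\ge-\frac12$.

It remains to remove $n$ from (11). The difference $\mu(q,k')-\mu_t$ has the sign of $\delta$ for the scaled choice and the opposite sign for the fixed choice. So if $\delta\ge-b^2/2$, one of the two choices makes the last term of (11) nonpositive. If $\delta<-b^2/2$, the scaled choice makes that term at most $3\mu_t|\delta|/t^2\le6\mu_t\delta^2/b^4$. In all cases

$$\phi_t(w)\le\phi_t^0+\frac{a'(t)}{2t}\,\delta+\Big(\frac{\pi(1-\lambda_t)}{2d^2}+\frac{6\mu_t}{b^4}\Big)\delta^2 . \tag{12}$$

Since $\phi_t\ge0$, the right side is nonnegative in the limit $\delta\to-t^2$. Hence (12) holds for $w\ge t$ as well, with $\delta=(t-w)_+^2-t^2$.

**Step 4: proof of item 1.** We have $\int_b^1(1-\lambda_t)\,dt=R-b$. Bounding the denominator in (3) below by $b$ gives
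$$\mu_t\le\frac{2\sin^3\gamma}{3b}\,\lambda_t(1-\lambda_t^2).$$
Since $t\,dt=\sin^2\gamma\,\lambda_t\,d\lambda_t$, it follows that
$$\bar\mu:=\int_b^1\mu_t\,dt\le\frac{4\sin^5\gamma}{45b^2}.$$

Always $\delta\le-2tw+w^2$, and for $w\ge0$ also $\delta^2\le4w^2$. Integrate the bounds of Step 1 and (12), using (9) and $\int_0^1a'=A$. For $w\ge0$, the quantity $\Phi(w)-f_H+Aw$ is then at most $w^2$ times
$$\pi d+\frac{2(b^2-d^2)}d+\pi(R-b)+\frac{2\pi(R-b)}{d^2}+\frac{24\bar\mu}{b^4}.$$
By Lemma 5 this sum is at most $K$.

For $-\sigma_H\le w<0$ we have $\delta^2\le(7/3)^2w^2\le6w^2$. The levels $t\le0$ add $\pi|w|^3/3\le\pi d\,w^2/3$. So the coefficient grows by a factor of at most $3/2$.

**Step 5: proof of item 2.** Let $0<w<1$. A point $x=(y_1,y_2)$ is counted in $S\big((t-w)_+^2,\eta_t\big)$ only if $\|x\|+w\le t\le\sqrt{d^2+y_2^2}$. So the levels $t\le b$ contribute at most
$$\int_{\mathbb R^2}\Big(\sqrt{d^2+y_2^2}-\|x\|-w\Big)_+dx .$$

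Rescale so that $d=1$. The set where $\sqrt{1+y_2^2}-\|x\|>v$ is empty for $v\ge1$. For $0<v<1$ it is given by
$$|y_1|<1-v,\qquad4v^2y_2^2<\big((1-v)^2-y_1^2\big)\big((1+v)^2-y_1^2\big).$$
This set lies in an ellipse with semi-axes $1-v$ and $(1-v^2)/(2v)$, whose area is $-\psi'(v)$. Integrating in $v$ and undoing the scaling gives $d^3\psi(w/d)$.

For $b<t<1$ use the scaled choice. We have $q/t^2\le(1-w)^2$. Also $S(\cdot,\eta)$ is convex and vanishes at $0$, and $S(q_\zeta,\eta(\zeta))\le\pi d^2$. Therefore
$$\phi_t(w)\le\pi d^2(1-\lambda_t)(1-w)^2+4\mu_t.$$
Integration in $t$ gives the last two terms of item 2. ∎

### A.7 Proof of Lemma 7

Put
$$\kappa=\frac{K\sigma_H}{A}=\tfrac16(\Lambda+\xi)(1+\tau E)(1+\tau^2).$$
The table below shows that $\kappa<2/3$. We have the identity
$$\frac{A\sigma_H^2}{\sigma_H+w}=f_H-Aw+\frac{Aw^2}{\sigma_H+w}.$$
So item 1 of Lemma 6 proves the claim whenever $\sigma_H+w\le\sigma_H/\kappa$, including all $w<0$. Item 3 covers $w\ge1$.

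In the remaining range, $0<w<1$ and $\sigma_H+w<w/(1-\kappa)$. Put $v=w/d$. Since $(\sigma_H+w)(1-w)^2\le\frac4{27}(1+\sigma_H)^3$, item 2 gives
$$\frac{(\sigma_H+w)\Phi(w)}{d^4}\le\frac{v\psi(v)}{1-\kappa}+U,\qquad U=\frac{\pi(1+\sigma_H)^3}{162b^3}+\frac{\tau(1+\sigma_H)}{45b^5}.$$
On the other hand,
$$A\sigma_H^2/d^4\ge Y:=\tfrac89\tau(\Lambda+\tfrac13)^2.$$
It suffices to show that the first bound is at most $Y$.

The derivative of $v\psi(v)$ is $\frac\pi2p(v)$, where
$$p(v)=-\log v-\tfrac{13}6+2v+\tfrac32v^2-\tfrac43v^3,\qquad p'(v)=\frac{(1-v)(4v^2+v-1)}v.$$
Since $p(1)=0$, the function $p$ has exactly one zero in $(0,1)$. We have $0<p(0.16)<0.019$, $p(0.17)<0$ and $0.16\,\psi(0.16)<0.2105$. Hence $v\psi(v)\le0.211$ for all $v$. Moreover $v\psi(v)\le0.36\,\psi(0.36)<0.15$ for $v\ge0.36$.

Now split the range of $\tau$ into five intervals $[\tau_1,\tau_2]$. The following facts reduce each interval to its endpoints.

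- $E$ increases with $\tau$, so $\kappa\le\frac16\big(\log(1/\tau_1)+0.37\big)\big(1+\tau_2E(\tau_2)\big)(1+\tau_2^2)$.
- $\sigma_H\le\frac43\sin^2\gamma\,(\Lambda+0.37)$, and this bound increases with $\tau$. So $U$ is bounded by evaluating it at $\tau_2$ with this bound.
- $Y$ is log-concave in $\Lambda$, so its minimum is at an endpoint.

| $[\tau_1,\tau_2]$ | $E\le$ | $\kappa\le$ | $U\le$ | $v\psi(v)\le$ | $\frac{v\psi(v)}{1-\kappa}+U\le$ | $Y\ge$ |
|---|---|---|---|---|---|---|
| $[1/17,\,0.1]$ | 0.498 | 0.567 | 0.025 | 0.211 | 0.513 | 0.524 |
| $[0.1,\,0.25]$ | 0.858 | 0.575 | 0.039 | 0.211 | 0.536 | 0.617 |
| $[0.25,\,0.4]$ | 1.216 | 0.505 | 0.062 | 0.211 | 0.489 | 0.555 |
| $[0.4,\,0.5]$ | 1.471 | 0.466 | 0.083 | 0.150 | 0.364 | 0.468 |
| $[0.5,\,1/\sqrt3]$ | 1.701 | 0.469 | 0.102 | 0.150 | 0.385 | 0.399 |

In the last two rows, $\sigma_H/d\ge\frac23\tau(\Lambda+\frac13)\ge0.333$, again by log-concavity. Hence $v>(\sigma_H/d)(1/\kappa-1)>0.36$, which justifies the entry $0.150$. In every row the last column exceeds the one before it. ∎

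### A.8 Proof of Proposition 1

Take $\rho=1$. By (4), it suffices to find for each $i$ a price $w_i\ge-\sigma_H$ with
$$\Phi(w_i)+w_iA_i\le f_H-\sigma\big(\sqrt{A_i}-\sqrt A\big)^2. \tag{13}$$
If $\sigma=0$, take $w_i=0$. For $\sigma>0$ and $A_i>0$, the price $w=\sigma(\sqrt{A/A_i}-1)$ satisfies
$$-Aw+\frac{Aw^2}{\sigma+w}+wA_i=-\sigma\big(\sqrt{A_i}-\sqrt A\big)^2. \tag{14}$$

Suppose $\tau\ge1/17$. It is enough to treat $\sigma=\sigma_H$. Lemma 7 and (14) give (13) when $A_i>0$. When $A_i=0$, take $w_i=1$.

Suppose $\tau<1/17$. Then $E<0.4$, so
$$\frac A{4K}=\frac{d^2}{2(1+\tau E)}\ge0.48d^2\ge\sigma.$$
If $A_i>A$, the price in (14) is negative and $\frac32K\le A/(\sigma+w)$. So item 1 of Lemma 6 gives (13). If $A_i\le A$, take $w_i=(A-A_i)/(2K)$. Item 1 then gives
$$\Phi(w_i)+w_iA_i\le f_H-\frac{(A-A_i)^2}{4K}\le f_H-\frac A{4K}\big(\sqrt A-\sqrt{A_i}\big)^2.\qquad∎$$

### A.9 Proof of Proposition 3

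Take $\rho=1$. If $\tau\ge1/17$, then $r\le1/A<3$, which contradicts the hypothesis. So $\tau<1/17$. Lemma 5 gives $\theta(\Lambda+\xi)>12$, and hence $\sigma>4d^2\ge Ad$.

Keep the facilities and the tour of the hexagonal layout. Let every second facility in each row hand over, to each of its two row neighbours, the customers whose extra distance would be less than $\varepsilon$.

On a long side, the gradient of the extra distance has norm $2d/\|x\|$. So each transfer has area $j\varepsilon+o(\varepsilon)$ and adds $j\varepsilon^2/2+o(\varepsilon^2)$ to $W$, where
$$j=\int_{\text{long side}}\frac{\|x\|}{2d}=\frac{\cos2\gamma+d^2\Lambda}{2d}\ge\frac1{2d}.$$
The areas become $A\pm2j\varepsilon+o(\varepsilon)$, and their average remains $A$. Per pair of facilities, the cost changes by
$$j\varepsilon^2\Big(1-\frac{2j\sigma}A\Big)+o(\varepsilon^2).$$
This is negative for small $\varepsilon$, because $\sigma>Ad$.

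For the nearest-facility rule, shift the facilities of each row vertically by $\varepsilon,0,-\varepsilon,0,\dots$, with $\varepsilon=2000d^2$. Each tour edge grows by at most $\varepsilon^2/(4d)$. By central symmetry, $\int_H\|x-v\|\,dx\le M+\pi\|v\|^2$, and passing to the new Voronoi cells only lowers $W$. So transportation cost rises by $O(d^3)$ per facility.

Put an unmoved facility at the origin. Up to reflection, there are other facilities at $(\pm4d,0)$, $\pm(2d,\varepsilon)$ and $\pm(-6d,\varepsilon)$. Their bisectors confine its cell to
$$|y_1|\le2d,\qquad|y_2|\le6d^2/\varepsilon+\varepsilon/2.$$
For small $d$ this cell has area at most $A/100$. Half of the facilities are unmoved, so by concavity the average of $\sqrt{A_i}$ is at most $\frac12\big(\sqrt{A/100}+\sqrt{2A}\big)<0.76\sqrt A$. The inventory saving per facility is therefore at least $0.48\sigma A\ge\sigma d$.

Finally, $\sigma/d^2\ge\frac13\theta\log(11r)$. If $\theta\log(12r)$ exceeds a large enough absolute constant, then $d$ is small and the saving exceeds the $O(d^3)$ increase. ∎

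### A.10 Proof of Proposition 4

*Hexagons.* Express $d,A,R,C_H,\sigma_H$ for the minimizer rescaled to unit radius. Lemma 4 gives
$$z_H=\frac{R+\sigma_H}{\sqrt{C_H}},\qquad h=\frac{2\sigma_H\sqrt A}{C_H}.$$
So $d\to0$ as $h\to0$. The formulas in A.5 yield $z_H-1\sim\frac56d^2\Lambda$ and $h\sim\frac43d^{5/2}\Lambda$. Eliminating $d$ gives the stated order.

*Lower bound on $z^*$.* Let $v=h^{4/5}\le1$. Put $w_i=-v$ if $A_i\ge16\sqrt v$, and $w_i=0$ otherwise. Bound $|\mathcal E_t|$ for $t<1$ by Lemma 1, with $\eta=t_+$ and $\bar\rho=2$.

A facility with $w_i=0$ contributes nothing to the sum. One with $w_i=-v$ contributes at most $4\sqrt3\,v^{3/2}+\pi v^3/3\le8v^{3/2}$ after integration in $t$. As in A.6,
$$W+L+4\ge|\Omega|+\sum_{A_i\ge16\sqrt v}\big(vA_i-8v^{3/2}\big)\ge|\Omega|+\frac v2\sum_{A_i\ge16\sqrt v}A_i .$$
Every other facility pays $h\sqrt{A_i}\ge vA_i/4$ for inventory. Hence $z^*\ge1+h^{4/5}/4$.

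*Upper bound on $z^*$.* Use straight rows two units apart. The tour and the vertical distances to the rows together cost $1$ per unit area.

Put $\ell_j=h^{2/5}2^{-j/5}$, and let $J$ be the first index with $2^{-J}\le\ell_J$. Around each row, let layer $j<J$ be $2^{-j-1}<|y_2|\le2^{-j}$, and let layer $J$ be $|y_2|\le2^{-J}$. Cut layer $j$ into pieces of horizontal length $\ell_j$. Serve each piece by its own facility, placed on the row at the middle of the piece.

The distance to the facility exceeds $|y_2|$ by at most $\ell_j^2/(8|y_2|)$, and also by at most $\ell_j/2$. So per unit length of row, layer $j$ adds at most $\ell_j^2$ to outbound cost. It adds at most $\sqrt2\,h\,2^{-j/2}\ell_j^{-1/2}=\sqrt2\,\ell_j^2$ to inventory cost. Since $\sum_j\ell_j^2=O(h^{4/5})$, the result follows. ∎

### A.11 Proof of Corollary 1

The upper bound is the layout of Section 3.1, with idle facilities added until $N\sim|\Omega|/\bar a$.

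Conversely, given a layout, put $\bar a=|\Omega|/N$ and $C=r\bar a$. Let $H$ minimize $\tilde z=(h\sqrt A+M+2dC)/A$ subject to $A\ge\bar a$, and put $\sigma=h/(2\sqrt A)$. As in A.4, $C_H=C$ and
$$A\,\partial_A\tilde z=R+\sigma-\tilde z=\sigma_H-\sigma\ge0,$$
with equality unless $A=\bar a$.

Since $C_H/A\le r\le2$, Lemma 5 gives $\tau\ge1/17$. Proposition 1 then yields
$$h\sum_i\sqrt{A_i}+W+CL\ge(R+\sigma)|\Omega|-(\sigma_H-\sigma)AN-3\rho C=\tilde z\,|\Omega|-3\rho C.$$

Now add $fN=f|\Omega|/\bar a$. Among layouts of bounded cost per unit area, $\bar a$ stays in a compact subset of $(0,\infty)$. This is because set-up cost per unit area is $f/\bar a$, and outbound cost per unit area is at least a constant times $\sqrt{\bar a}$. Hence $\rho C$ stays bounded, and the error term vanishes after division by $|\Omega|$. ∎
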